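\documentclass[reqno,a4paper]{amsart}
\usepackage[centering]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\W}{\mathcal W}
\newcommand{\cpl}{\mathrm{Cpl}}
\newcommand{\BT}{\mathrm{BT}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\mean}{\mathrm{mean}}
\newcommand{\spt}{\mathrm{spt}}
\newcommand{\law}{\mathrm{law}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Continuous solutions of the barycentric transport problem}
\author{Claude}
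\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For the quadratic cost, the barycentric transport problem is solved by a contraction, whatever the marginals. We determine what remains of this for an arbitrary convex cost $\vt$. Continuous optimal maps exist for all compactly supported marginals if and only if each set on which $\vt$ touches a supporting hyperplane is strictly convex, and we compute the best modulus of continuity exactly.

In dimension at least two, it follows that a Lipschitz estimate holds precisely when $\nabla\vt$ is constant or quasiconformal, and that the convex Kantorovich--Rubinstein problem may have only discontinuous solutions. A $\W_\infty$-projection in convex order can always be realized by a $\frac12$-H\"older map, and this is sharp. The estimates carry over to classical transport under the hypothesis of Caffarelli's contraction theorem. In that setting we also prove that the $\W_p$-optimal maps converge as $p\to\infty$.
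\medskip

\emph{keywords:} weak optimal transport, Gangbo--McCann--Strassen theorem, continuous selection, quasiconformal map, $L^\infty$ transport
\end{abstract}
\maketitle

\section{Introduction}

In classical optimal transport, continuity of the optimal map requires assumptions on the marginals, on their supports and on the cost. The barycentric problem of Gozlan, Roberto, Samson and Tetali \cite{GRST} behaves differently: for the quadratic cost its solution is regular for \emph{all} marginals. In this article we find every convex cost with this property. We begin by recalling the setting.

Throughout, $\vt:\R^d\to\R$ is convex and $\mu,\nu\in\cP_1(\R^d)$. The classical and the barycentric transport problem are
\[
\OT_\vt(\mu,\nu)=\inf_{\pi\in\cpl(\mu,\nu)}\int\vt(x-y)\,d\pi,\qquad
\BT_\vt(\mu,\nu)=\inf_{\pi\in\cpl(\mu,\nu)}\int\vt(x-\mean(\pi_x))\,\mu(dx).
\]
We call $T(x)=\mean(\pi_x)$ the \emph{barycentre map} of $\pi$ and $u(x)=x-T(x)$ its \emph{displacement}. The following is part of the Brenier--Strassen theorem of Gozlan and Juillet \cite{GJ}.

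\begin{theorem}[Brenier--Strassen]
Let $\vt=|\cdot|^2$ and $\mu,\nu\in\cP_2(\R^d)$. All optimizers of $\BT_\vt(\mu,\nu)$ have the same barycentre map $T$, and both $T$ and $u$ are $1$-Lipschitz.
\end{theorem}

Beiglb\"ock, Pammer, Riess and Schrott \cite[Theorem 3.1]{BPRS} extended the structural part of the Brenier--Strassen theorem to general convex costs, under the name Gangbo--McCann--Strassen theorem. Their formula for $T$ shows that it is continuous when $\vt$ is strictly convex, differentiable and supercoercive. It provides no counterpart of the Lipschitz bound. It also leaves aside the costs with flat parts, for which $T$ need not be unique, although these include the support functions of their convex Kantorovich--Rubinstein formula. We therefore ask:
\begin{quote}
\emph{For which convex costs does every pair of marginals admit a continuous optimal barycentre map, and with what modulus of continuity?}
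\end{quote}

The answer involves two objects attached to $\vt$. The \emph{contact sets} of $\vt$ are the closed convex sets
\[
F_\xi=\{v\in\R^d:\xi\in\partial\vt(v)\},\qquad \xi\in\R^d .
\]
A convex set is \emph{strictly convex} if the midpoint of any two distinct points of it lies in its interior in $\R^d$. Thus points, Euclidean balls and $\R^d$ qualify, while for $d\ge2$ segments and cubes do not. Next, put
\begin{equation}\label{eq:gap}
\delta^\circ_\vt(v,v')=|v-v'|\wedge\inf\Big\{\frac{\ip{\xi-\xi'}{v-v'}}{|\xi-\xi'|}:\ \xi\in\partial\vt(v),\ \xi'\in\partial\vt(v'),\ \xi\ne\xi'\Big\}.
\end{equation}
The \emph{gap function} $\delta_\vt\ge0$ is the lower semicontinuous (lsc) envelope of $\delta_\vt^\circ$. For smooth strictly convex $\vt$ it is the component of $v-v'$ in the direction of $\nabla\vt(v)-\nabla\vt(v')$.

\begin{theorem}[Continuity theorem]\label{thm:intro}
The following are equivalent:
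\begin{enumerate}[\upshape(a)]
\item For all compactly supported $\mu,\nu$, some optimizer of $\BT_\vt(\mu,\nu)$ has a barycentre map which is continuous on $\spt(\mu)$.
\item All contact sets of $\vt$ are strictly convex.
\item $\delta_\vt(v,v')>0$ whenever $v\neq v'$.
\end{enumerate}
In this case, for all $\mu,\nu\in\cP_1(\R^d)$, some optimizer satisfies
\begin{equation}\label{eq:G}\tag{{\sf G}}
\delta_\vt(u(x),u(x'))\le|x-x'|
\end{equation}
for all $x,x'$ in a set of full $\mu$-measure, and $\delta_\vt$ is the largest lsc function with this property.
\end{theorem}

So neither strict convexity nor differentiability of $\vt$ is the relevant condition. For $d\ge2$, the cost $(|v|^2-1)_+$ has continuous optimal maps, whereas $(|v|-1)_+$ and $\mathrm{dist}(v,[0,1]^d)^2$ in general do not.

\subsection{Applications of the continuity theorem}

\subsubsection{Convex Kantorovich--Rubinstein}
For $d\ge2$, every non-linear support function violates (b). In particular, for every norm there are absolutely continuous marginals whose $\W_1$-projection in convex order cannot be realized by a continuous map (Example \ref{ex:support}).

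\subsubsection{Lipschitz maps and quasiconformality}
For $d\geq2$, a Lipschitz estimate valid for all marginals holds exactly when $\nabla\vt$ is constant or quasiconformal. The best constant for the displacement is $(K+1)/(2\sqrt K)$, where $K$ is the best bound on the ratio of the eigenvalues of $D^2\vt$ (Corollary \ref{cor:Lip}). Up to affine terms and a factor, Brenier--Strassen is the only case with constant $1$. At the other extreme, a $C^\infty$ strictly convex cost can have a nowhere differentiable optimal map (Example \ref{ex:rough}).

\subsubsection{Classical transport}
We call $\mu=e^{-V}dx$, $\nu=e^{-W}dx$ in $\cP_2(\R^d)$ a \emph{Caffarelli pair} if $V$ is finite, $W$ takes values in $(-\infty,\infty]$, and
\begin{equation}\label{eq:Caff}
Q-V\ \text{ and }\ W-Q\ \text{ are convex for some positive definite quadratic form }Q.
\end{equation}
The basic example is a Gaussian $\mu$ and a measure $\nu$ with log-concave density relative to $\mu$. For such pairs \eqref{eq:G} also holds for the classical problem $\OT_\vt$. For strictly convex $\vt$ it remains sharp within this class (Theorem \ref{thm:classical}).

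\subsubsection{Transport in $L^\infty$}
If $r=\inf_\pi\|u\|_{L^\infty(\mu)}$ is finite, the infimum is attained by a plan with
\[
|u(x)-u(x')|\le\sqrt{2r\,|x-x'|},
\]
and for $d\ge2$ both the exponent and the constant are optimal. For Caffarelli pairs with finite moments of all orders we show that the classical $\W_p$-optimal maps converge locally uniformly as $p\to\infty$, without passing to a subsequence. The limit is a $\W_\infty$-optimal map which is locally $\frac12$-H\"older (Theorem \ref{thm:infty}).

\subsection{Related literature}
On the line, one $1$-Lipschitz map solves the barycentric problem for all convex costs, see \cite{GRSST,ACJ,BBP20}. In higher dimension the quadratic case is treated in \cite{GJ,BBP19}. The exchange argument of Lemma \ref{lem:exchange} is the two-point case of the $C$-monotonicity principle used there. For other costs, existence, uniqueness and duality are studied in \cite{ACJ,BPRS,Ru}. The articles \cite{JMP,AJ} concern the dependence of the projection on the marginals, which is a different question from ours. Estimates of the type \eqref{eq:G} have relatives in the theory of metric projections in normed spaces, see e.g.\ \cite{Bj}. Convex functions with quasiconformal gradient were investigated by Kovalev and Maldonado \cite{KM}, see also \cite{Ko}.

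For non-quadratic costs, continuity of the classical optimal maps of \cite{GM} for general smooth densities requires the Ma--Trudinger--Wang condition \cite{MTW,Lo}. Caffarelli's contraction theorem \cite{Ca} concerns the quadratic cost. Gozlan and Juillet \cite{GJ} observed that it amounts to the identity $\OT=\BT$. Fathi, Gozlan and Prod'homme \cite{FGP} proved this identity by propagating log-concavity through the Schr\"odinger system; see \cite{CP,GS,Go} for further developments. Proposition \ref{prop:equal} runs the argument of \cite{FGP} with a general log-concave kernel.

Champion, De Pascale and Juutinen \cite{CDJ} showed that cluster points of $\W_p$-optimal plans as $p\to\infty$ are $\infty$-cyclically monotone. For absolutely continuous $\mu$ they proved that such plans are induced by maps, and are unique if $\nu$ is finitely supported. Potentials for these plans are constructed in \cite{DP}. We are not aware of earlier H\"older estimates or convergence results covering the setting of Theorem \ref{thm:infty}. The idea of extracting cycles from a stationary process, used in Proposition \ref{prop:unique}, is borrowed from Beiglb\"ock \cite{Be}.

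\section{The continuity theorem}

Since $\int u\,d\mu$ does not depend on $\pi$, adding an affine function to $\vt$ changes neither the optimizers, nor $\delta_\vt$, nor the family of contact sets. We may thus assume $\vt\ge0$ whenever convenient.

Let $\Delta:\R^d\times\R^d\to[0,\infty]$ be lsc. A set $\Gamma\subseteq\R^d\times\R^d$ is \emph{$\Delta$-separated} if $\Delta(v,v')\le|x-x'|$ for all $(x,v),(x',v')\in\Gamma$. A plan \emph{obeys} $\Delta$ if the graph of its displacement over some set of full measure is $\Delta$-separated. By lower semicontinuity, this is equivalent to the support of $(\mathrm{id},u)_\#\mu$ being $\Delta$-separated.

\begin{theorem}\label{thm:main}
Let $\vt:\R^d\to\R$ be convex.
\begin{enumerate}[\upshape(i)]
\item (positivity) If all contact sets are strictly convex, then $\delta_\vt>0$ off the diagonal.
\item (selection) If $\delta_\vt>0$ off the diagonal, then for all $\mu,\nu\in\cP_1(\R^d)$ some optimizer of $\BT_\vt(\mu,\nu)$ obeys $\delta_\vt$. If $\mu,\nu$ are compactly supported, its displacement is continuous on $\spt(\mu)$.
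\item (sharpness) If $\Delta$ is lsc and every pair of marginals supported on at most two points each has an optimizer obeying $\Delta$, then $\Delta\le\delta_\vt$.
\item (discontinuity) If some contact set is not strictly convex, there are absolutely continuous, compactly supported $\mu,\nu$ such that no optimizer has a barycentre map which is continuous on $\spt(\mu)$.
\end{enumerate}
\end{theorem}

This implies Theorem \ref{thm:intro}. Assertion (i) is contained in Lemma \ref{lem:gap}, and the other three are proved in Sections \ref{sec:selection}--\ref{sec:disc}.

\subsection{The gap function}
For $\eps>0$ write $\vt_\eps=\vt+\frac\eps2|\cdot|^2$.

\begin{lemma}\label{lem:gap}
We have $\delta_{\vt_\eps}\ge\delta_\vt$. If all contact sets of $\vt$ are strictly convex, then $\delta_\vt>0$ off the diagonal.
\end{lemma}

\begin{proof}
Let $h=v-v'$ and $w=\xi-\xi'$, where $\xi\in\partial\vt(v)$ and $\xi'\in\partial\vt(v')$. By \eqref{eq:gap},
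\[
\ip{w+\eps h}{h}\ge\delta^\circ_\vt(v,v')\,(|w|+\eps|h|)\ge\delta^\circ_\vt(v,v')\,|w+\eps h|.
\]
Hence $\delta^\circ_{\vt_\eps}\ge\delta^\circ_\vt$, which gives the first claim.

For the second, suppose that $v\ne v'$ and $\delta_\vt(v,v')=0$. Then there are $v_n\to v$, $v_n'\to v'$ and distinct $\xi_n\in\partial\vt(v_n)$, $\xi_n'\in\partial\vt(v_n')$ with
\begin{equation}\label{eq:tozero}
\frac{\ip{\xi_n-\xi_n'}{v_n-v_n'}}{|\xi_n-\xi_n'|}\to0.
\end{equation}
Along a subsequence, $\xi_n\to\xi\in\partial\vt(v)$ and $\xi_n'\to\xi'\in\partial\vt(v')$, and $\ip{\xi-\xi'}{v-v'}=0$. The two subgradient inequalities between $v$ and $v'$ are therefore equalities, so $v,v'\in F_\xi$.

Put $m_n=(v_n+v_n')/2$. As $F_\xi$ is strictly convex, there is $\rho>0$ with $B(m_n,\rho)\subseteq F_\xi$ for large $n$. Monotonicity of $\partial\vt$ gives $\ip{\xi_n-\xi}{v_n-y}\ge0$ for all $y$ in this ball, that is, $\ip{\xi_n-\xi}{v_n-m_n}\ge\rho|\xi_n-\xi|$. The same holds for $\xi_n',v_n'$. Thus
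\[
\ip{\xi_n-\xi_n'}{v_n-v_n'}=2\ip{\xi_n-\xi}{v_n-m_n}+2\ip{\xi_n'-\xi}{v_n'-m_n}\ge2\rho|\xi_n-\xi_n'|,
\]
contradicting \eqref{eq:tozero}.
\end{proof}

\subsection{Selection of an optimizer}\label{sec:selection}

\begin{lemma}\label{lem:exchange}
If $\vt$ is strictly convex and $\mu$ is finitely supported, every optimizer obeys $\delta_\vt$.
\end{lemma}

\begin{proof}
Let $x\neq x'$ be atoms with masses $m,m'$, barycentres $z,z'$ and displacements $v\ne v'$. For small $t>0$, replace $\pi_x$ by $\pi_x+\frac tm(\pi_{x'}-\pi_x)$ and $\pi_{x'}$ by $\pi_{x'}+\frac t{m'}(\pi_x-\pi_{x'})$. The marginals are unchanged, and the displacements become $v+\frac tm(z-z')$ and $v'-\frac t{m'}(z-z')$. The right derivative of the cost at $t=0$ is
\[
\max_{\xi\in\partial\vt(v)}\ip{\xi}{z-z'}+\max_{\xi'\in\partial\vt(v')}\ip{\xi'}{z'-z},
\]
and it is non-negative by optimality. So there are subgradients with $\ip{\xi-\xi'}{x-x'}\ge\ip{\xi-\xi'}{v-v'}$. Strict convexity gives $\xi\ne\xi'$, and the Cauchy--Schwarz inequality yields $|x-x'|\ge\delta^\circ_\vt(v,v')$.
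\end{proof}

All limits of plans in this article are taken by means of the next lemma.

\begin{lemma}\label{lem:limit}
Let $\mu_n\to\mu$ and $\nu_n\to\nu$ in $\W_1$, and let $\pi^n\in\cpl(\mu_n,\nu_n)$ obey an lsc function $\Delta$. Let $(X_n,Y_n)\sim\pi^n$ and $U_n=X_n-\EE[Y_n|X_n]$. Along a subsequence, $(X_n,U_n,Y_n)$ converges in law to some $(X,U,Y)$, and
\begin{enumerate}[\upshape(a)]
\item $\EE[Y|X,U]=X-U$, and $\EE f(U)\le\liminf_n\EE f(U_n)$ for all continuous $f\ge0$;
\item the support of $\law(X,U)$ is $\Delta$-separated.
\end{enumerate}
If $\Delta>0$ off the diagonal, then $U=u(X)$, where $u$ is the displacement of $\law(X,Y)$.
\end{lemma}

\begin{proof}
The triples are uniformly integrable. This gives tightness and lets us pass to the limit in $\EE[(X_n-U_n-Y_n)g(X_n,U_n)]=0$ for bounded continuous $g$, which proves (a). Each point of $\spt(\law(X,U))$ is a limit of points of $\spt(\law(X_n,U_n))$, so (b) follows from lower semicontinuity. If $\Delta>0$ off the diagonal, a $\Delta$-separated closed set is the graph of a Borel function. Then $U$ is $\sigma(X)$-measurable, and (a) identifies it.
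\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (ii)]
Assume $\vt\geq0$. Let $X\sim\mu$, let $\mathcal G_n$ be finite $\sigma$-algebras increasing to $\sigma(X)$, and let $\mu_n$ be the law of $\bar X_n=\EE[X|\mathcal G_n]$. Then $\mu_n\to\mu$ in $\W_1$. For every coupling $(X,Y)$ we have
\[
\bar X_n-\EE[Y|\bar X_n]=\EE\big[X-\EE[Y|X]\,\big|\,\bar X_n\big],
\]
so Jensen's inequality gives $\BT_\vt(\mu_n,\nu)\le\BT_\vt(\mu,\nu)$.

Since $\mu_n$ is finitely supported, the displacements of the plans in $\cpl(\mu_n,\nu)$ form a compact subset of a finite-dimensional space. Hence $\BT_{\vt_\eps}(\mu_n,\nu)$ is attained, and for small $\eps=\eps_n$ an optimizer $\pi^n$ has $\vt$-cost at most $\BT_\vt(\mu_n,\nu)+1/n$. By Lemmas \ref{lem:exchange} and \ref{lem:gap}, $\pi^n$ obeys $\delta_\vt$. Lemma \ref{lem:limit} now yields a plan in $\cpl(\mu,\nu)$ which obeys $\delta_\vt$ and has cost at most $\BT_\vt(\mu,\nu)$.

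If $\mu,\nu$ are compactly supported, the support of $(\mathrm{id},u)_\#\mu$ is a compact graph. It is therefore the graph of a continuous function on $\spt(\mu)$.
\end{proof}

\begin{remark}
Assertion (ii) extends to the costs $\vt(x-\mean(\rho))+\widehat C(\rho)$, where $\widehat C:\cP_1(\R^d)\to[0,\infty]$ is convex and lsc and the value is finite. Indeed, by convexity neither the exchange nor the discretization increases $\int\widehat C(\pi_x)\,\mu(dx)$, and this functional is lsc along the limit \cite[Section 2]{BBP19}. The choice $\widehat C=\frac12\W_2^2(\cdot,\gamma)$ covers the relaxed martingale Benamou--Brenier problem of \cite[Section 5.1]{BPRS}.\hfill$\diamond$
\end{remark}

\subsection{Sharpness}

\begin{proof}[Proof of Theorem \ref{thm:main} (iii)]
As $\Delta$ is lsc, it suffices to show $\Delta\le\delta^\circ_\vt$. Fix $v,v'$. Taking $\mu$ uniform on $\{v,v'\}$ and $\nu$ the point mass at $0$ gives $\Delta(v,v')\le|v-v'|$.

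Now let $\xi\in\partial\vt(v)$ and $\xi'\in\partial\vt(v')$ be distinct. Put $e=(\xi-\xi')/|\xi-\xi'|$ and fix $r>\ip{e}{v-v'}$. Choose points with $x-x'=re$, and set $z=x-v$, $z'=x'-v'$. Then $\ip{\xi-\xi'}{z-z'}>0$. Let $\mu$ and $\nu$ be uniform on $\{x,x'\}$ and $\{z,z'\}$. Their couplings are parametrized by $s\in[0,1]$, with displacements $v+s(z-z')$ and $v'-s(z-z')$. The cost is at least
\[
\tfrac12\big(\vt(v)+\vt(v')+s\ip{\xi-\xi'}{z-z'}\big),
\]
with equality at $s=0$. So $s=0$ is the only optimizer, and $\Delta(v,v')\le r$.
\end{proof}

\subsection{Discontinuous optimizers}\label{sec:disc}

\begin{proof}[Proof of Theorem \ref{thm:main} (iv)]
We may assume that $\vt\ge0$ and that $F=\{\vt=0\}$ contains points $a\ne b$ whose midpoint is not interior. Then there is a unit vector $e$ with $\ip ea=\ip eb=\max_F\ip e\cdot$. Let $c_n=a$ for even $n\geq1$ and $c_n=b$ for odd $n$. Put $s_n=2^{-n}$ and $D=|a-b|+3$.

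For $\lambda>0$, the minimizer $v$ of $\vt+\frac\lambda2|\cdot-c_n-e|^2$ satisfies
\[
\lambda(c_n+e-v)\in\partial\vt(v),\qquad \vt(v)\le\lambda/2,\qquad |c_n+e-v|\le1.
\]
The only point of $F$ within distance $1$ of $c_n+e$ is $c_n$, so $v\to c_n$ as $\lambda\downarrow0$. We can thus choose $1\ge\lambda_1>\lambda_2>\dots$ and corresponding minimizers $v_n$ such that
\[
|v_n-c_n|\le\frac{s_n}{8(D+2)},\qquad (D+1)\lambda_{n+1}\le\frac{\lambda_ns_n}8 .
\]
Define
\[
e_n=c_n+e-v_n,\qquad z_n=s_ne-v_n,\qquad \ell_n(y)=\lambda_n\big(\ip{e_n}{y-z_n}+s_n/4\big).
\]
Then $\lambda_ne_n\in\partial\vt(v_n)$, each $\ell_n$ is $1$-Lipschitz, and $|z_k-z_n|\le D$.

We compare these affine functions at $z_k$. For $n<k$, since $\ip e{c_k}=\ip e{c_n}$,
\[
\ip{e_n}{z_k-z_n}\le s_k-s_n+|v_k-c_k|+(1+D)|v_n-c_n|\le-3s_n/8,
\]
so $\ell_n(z_k)<0$. For $n>k$ we have $\ell_n(z_k)\le(D+1)\lambda_n\le\lambda_ks_k/8$. On the other hand, $\ell_k(z_k)=\lambda_ks_k/4$. With $r_k=\lambda_ks_k/32$ and $\psi=\sup_n\ell_n$ we obtain
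\begin{equation}\label{eq:cells}
\psi=\ell_k>\ell_n\quad\text{on }B_k:=B(z_k,r_k),\text{ for all }n\ne k.
\end{equation}

The balls $A_k=B(s_ke,r_k)=B_k+v_k$ are disjoint. Let $\mu$ and $\nu$ spread the mass $2^{-k}$ uniformly over $A_k$ and over $B_k$, respectively. For any $\pi\in\cpl(\mu,\nu)$ and $x\in A_k$,
\[
\vt(u(x))\ge\vt(v_k)+\ip{\lambda_ke_k}{x-v_k-T(x)}=\vt(v_k)+\psi(x-v_k)-\pi_x(\ell_k).
\]
Integrating gives
\[
\int\vt(u)\,d\mu\ge\sum_k2^{-k}\vt(v_k)+\sum_k\int_{A_k}\pi_x(\psi-\ell_k)\,\mu(dx).
\]
The first sum is the cost of translating each $A_k$ onto $B_k$. By \eqref{eq:cells}, every optimizer therefore satisfies $\pi_x(B_k)=1$, and hence $T(x)\in B_k$, for a.e.\ $x\in A_k$. The balls $A_k$ shrink to $0$, while the balls $B_k$ accumulate at both $-a$ and $-b$. So no version of $T$ is continuous at $0\in\spt(\mu)$.
\end{proof}

\section{Lipschitz and H\"older estimates}

By Theorem \ref{thm:main}, any question about estimates valid for all marginals becomes a computation of $\delta_\vt$. For $d=1$ we have $\delta_\vt(v,v')=|v-v'|$ for every $\vt$, in agreement with \cite{BBP20}. In this section $d\ge2$.

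\begin{corollary}\label{cor:Lip}
Let $K\ge1$ and $L=(K+1)/(2\sqrt K)$. The following are equivalent:
\begin{enumerate}[\upshape(i)]
\item For all $\mu,\nu\in\cP_1(\R^d)$, some optimizer of $\BT_\vt(\mu,\nu)$ has an $L$-Lipschitz displacement.
\item $\partial_{ee}\vt\le K\,\partial_{ff}\vt$ in the sense of distributions, for all unit vectors $e,f$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem \ref{thm:main} (ii) and (iii), the first condition is equivalent to $\delta_\vt(v,v')\ge|v-v'|/L$ for all $v,v'$. By \eqref{eq:gap}, this is in turn equivalent to
\begin{equation}\label{eq:angle}
|\xi-\xi'|\,|v-v'|\le L\ip{\xi-\xi'}{v-v'}\qquad\text{for all }\xi\in\partial\vt(v),\ \xi'\in\partial\vt(v').
\end{equation}
Now apply Lemma \ref{lem:angle}.
\end{proof}

Condition \eqref{eq:angle} is known as $\delta$-monotonicity. A non-constant $\delta$-monotone map of $\R^d$, $d\ge2$, is quasiconformal \cite{Ko}. Conversely, a quasiconformal gradient lies in $W^{1,d}_{\rm loc}$ and has a bounded ratio of singular values. So (ii) holds for some $K$ if and only if $\nabla\vt$ is constant or quasiconformal, cf.\ \cite{KM}. For $K=1$, the Hessian is a multiple of the identity, which forces $\vt=c|\cdot|^2+\text{affine}$.

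\begin{example}[Support functions]\label{ex:support}
Let $\vt$ be a non-linear support function. If $v\ne0$ and $\xi\in\partial\vt(v)$, then $F_\xi$ is a closed convex cone different from $\{0\}$ and $\R^d$. Its boundary contains a ray, so Theorem \ref{thm:main} (iv) applies.\hfill$\diamond$
\end{example}

\begin{example}[Distance to a convex body]
Let $\vt=\mathrm{dist}(\cdot,B)^2$ for a compact convex set $B$. The contact sets are $B$ itself and translates of its exposed faces. So continuous optimal maps exist for all compactly supported marginals if and only if $B$ is strictly convex.\hfill$\diamond$
\end{example}

\begin{example}[Power costs]
Let $1<p<\infty$. The cost $|v|^p$ satisfies Corollary \ref{cor:Lip} (ii) with $K=\max\{p-1,(p-1)^{-1}\}$, which blows up as $p\to1$ and as $p\to\infty$.

For $\vt(v)=\sum_i|v_i|^p$ and marginals supported in a fixed ball, the best uniform H\"older exponent is $\min\{2/p,p/2\}$. To see this, let $v,v'$ range over a bounded set, and put $h=v-v'$, $w=\nabla\vt(v)-\nabla\vt(v')$ and $S=\ip wh=\sum_i|w_i||h_i|$.

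If $p\ge2$, then $|h_i|^{p-1}\lesssim|w_i|\lesssim|h_i|$, so $S/|w|\gtrsim S^{1/2}\gtrsim|h|^{p/2}$. If $p\le2$, then $|h_i|\lesssim|w_i|\lesssim|h_i|^{p-1}$, so $S/|w|\gtrsim S^{1/p}\gtrsim|h|^{2/p}$. These orders are attained at $v'=(1,0,\dots,0)$ as $s\downarrow0$, with $h=(s^{p/2},s,0,\dots,0)$ in the first case and $h=(s,s^{2/p},0,\dots,0)$ in the second.\hfill$\diamond$
\end{example}

\begin{example}[Smooth costs with rough optimal maps]\label{ex:rough}
Let $d=2$ and let $G:\R\to\R$ be any continuous periodic function. Take smooth periodic $G_k$ with $|G_k-G|\le1/k$. Take a smooth $\chi$ which vanishes on $(-\infty,0]$, has $\chi''>0$ on $(0,\infty)$ and has bounded $\chi'$. Put
\[
\vt(v)=v_1^2+\sum_{k\ge1}c_k\Big[\chi\big(v_2-G_k(v_1)-\tfrac1k\big)+\chi\big(G_k(v_1)-v_2-\tfrac1k\big)\Big].
\]
Choose $c_k>0$ so small that the series converges in $C^\infty_{\rm loc}$ and $2\sum_k c_k\|\chi'\|_\infty\|G_k''\|_\infty\le1$. Then $\ip{D^2\vt\, h}{h}\ge h_1^2$ everywhere, and $\partial_{22}\vt>0$ off the graph of $G$. So $\vt$ is smooth and strictly convex. Moreover $\vt(v)\ge v_1^2$, with equality on the graph.

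Let $\mu$ be uniform on the unit square, $T(x)=(x_1/2,\,x_2-G(x_1/2))$ and $\nu=T_\#\mu$. Since $\vt(x-y)+y_1^2\ge x_1^2/2$, Jensen's inequality shows that every plan has barycentric cost at least $\int x_1^2/4\,d\mu$. This is the cost of $T$. By strict convexity, $T$ is the only optimal barycentre map, and it is nowhere differentiable if $G$ is.\hfill$\diamond$
\end{example}

\section{Classical transport for Caffarelli pairs}

\begin{theorem}\label{thm:classical}
Suppose that all contact sets of $\vt$ are strictly convex.
\begin{enumerate}[\upshape(i)]
\item If $(\mu,\nu)$ is a Caffarelli pair and $\OT_\vt(\mu,\nu)<\infty$, then some optimizer of $\OT_\vt(\mu,\nu)$ is induced by a map and obeys $\delta_\vt$. If $\vt$ is strictly convex, this is the only optimizer.
\item If $\vt$ is strictly convex, then $\delta_\vt$ is the largest lsc function for which {\upshape(i)} holds.
\end{enumerate}
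\end{theorem}

In particular, for strictly convex $\vt$ and $d\ge2$, the optimal maps of all Caffarelli pairs satisfy a common Lipschitz bound if and only if $\nabla\vt$ is quasiconformal.

\subsection{Equality of the two problems}

\begin{proposition}\label{prop:equal}
If $(\mu,\nu)$ is a Caffarelli pair, then $\OT_\vt(\mu,\nu)=\BT_\vt(\mu,\nu)$ for every convex $\vt$.
\end{proposition}

\begin{proof}
Jensen's inequality gives $\BT_\vt\le\OT_\vt$, and we prove the reverse inequality. Assume $\vt\ge0$. The Lipschitz convex functions $\vt^k=\vt\Box k|\cdot|$ increase to $\vt$, so $\OT_{\vt^k}\uparrow\OT_\vt$ by compactness of $\cpl(\mu,\nu)$, while $\BT_{\vt^k}\le\BT_\vt$. We may therefore assume that $\vt$ is $\ell$-Lipschitz. By gluing, both values are then $\ell$-Lipschitz in $\nu$ with respect to $\W_1$. So we may also replace $\nu$ by its normalized restriction to a convex body $\Omega$ in the interior of $\{W<\infty\}$. Note that $W$ is continuous on $\Omega$.

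Fix $\eps\in(0,1)$. For $\psi\in C(\Omega)$ define
\begin{align*}
\phi(x)&=-\eps\log\int_\Omega e^{-(\vt(x-y)+\psi(y))/\eps}\,dy,\\
S\psi(y)&=\eps W(y)+\eps\log\int e^{(\phi(x)-\vt(x-y))/\eps}\,\mu(dx).
\end{align*}
The function $\phi(x)-\vt(x-y)$ is bounded on $\R^d\times\Omega$. The map $S$ is $1$-Lipschitz for the supremum norm, and $S\psi-\eps W$ is $\ell$-Lipschitz.

Suppose that $\psi$ is convex. By Pr\'ekopa's theorem \cite{Pr} (marginals of log-concave functions are log-concave), $\phi$ is convex. Substituting $x=y+z$, we find
\[
S\psi(y)=\eps\log\int\exp\big(\phi(y+z)/\eps+W(y)-V(y+z)\big)\,e^{-\vt(z)/\eps}\,dz.
\]
By \eqref{eq:Caff}, the exponent is convex in $y$ for each $z$. So $S\psi$ is convex by H\"older's inequality.

Fix $y_0\in\Omega$. The convex functions $\psi$ for which $\psi(y_0)=0$ and $\psi-\eps W$ is $\ell$-Lipschitz form a compact convex subset of $C(\Omega)$, which contains $S0-S0(y_0)$. It is preserved by $\psi\mapsto S\psi-S\psi(y_0)$. By Schauder's theorem, it contains some $\psi$ with $S\psi=\psi+c$ for a constant $c$. The measure
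\[
\pi(dx,dy)=e^{(\phi(x)-\psi(y)-\vt(x-y))/\eps}\,\mu(dx)\,1_\Omega(y)\,dy
\]
has marginals $\mu$ and $e^{c/\eps}\nu$. Hence $c=0$ and $\pi\in\cpl(\mu,\nu)$. Every probability density $g$ on $\Omega$ satisfies $\int g\log g\ge-\log|\Omega|$. Applied to the densities of $\pi_x$, this gives
\[
\OT_\vt(\mu,\nu)\le\int\vt(x-y)\,d\pi\le\mu(\phi)-\nu(\psi)+\eps\log|\Omega|.
\]

Extend $\psi$ by $+\infty$ outside $\Omega$. For each $x$, the convex function $y\mapsto\vt(x-y)+\psi(y)$ oscillates on $\Omega$ by at most $M=2\ell\,\mathrm{diam}(\Omega)+\mathrm{osc}_\Omega W$. If $y_*$ is its minimizer, it exceeds its minimum by at most $\eps M$ on $y_*+\eps(\Omega-y_*)$. Thus
\[
\phi\le\vt\Box\psi+\eps M-\eps\log(\eps^d|\Omega|).
\]
Since $\psi$ is convex, Jensen's inequality gives $\mu(\vt\Box\psi)-\nu(\psi)\le\BT_\vt(\mu,\nu)$. Altogether $\OT_\vt\le\BT_\vt+\eps M-d\eps\log\eps$, and we let $\eps\to0$.
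\end{proof}

\subsection{Proof of Theorem \ref{thm:classical}}
For sharpness we use the following pairs. Let $e$ be a unit vector and let $v,v'$ satisfy $\ip e{v-v'}>0$. Let $\nu_\tau$ be the centred Gaussian with identity covariance on $e^\perp$ and variance $\tau^2$ in the direction $e$. Let $\mu_\tau$ be the average of its translates by $v$ and by $v'$. The density $d\mu_\tau/d\nu_\tau$ is a sum of exponentials of affine functions, so $(\mu_\tau,\nu_\tau)$ is a Caffarelli pair. It has a coupling under which $x-y$ equals $v$ or $v'$, each with probability $\frac12$.

\begin{lemma}\label{lem:sheets}
For $\tau>0$, let $\pi^\tau\in\cpl(\mu_\tau,\nu_\tau)$ have displacement $u_\tau$ and obey an lsc function $\Delta$. Suppose that one of the following holds:
\begin{enumerate}[\upshape(a)]
\item $\vt\ge0$ is strictly convex, $0\in\partial\vt(v')$, $\lambda e\in\partial\vt(v)$ for some $\lambda>0$, and $\int\vt(u_\tau)\,d\mu_\tau\le\frac12(\vt(v)+\vt(v'))$ for all $\tau$;
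\item $v=re$, $|v'|=r$, and $|u_\tau|\le r$ a.e.\ for all $\tau$.
\end{enumerate}
Then $\Delta(v,v')\le\ip e{v-v'}$.
\end{lemma}

\begin{proof}
Let $(X,U,Y)$ be a limit as $\tau\to0$, given by Lemma \ref{lem:limit}. The variable $X$ lies on each of the hyperplanes $H=v+e^\perp$ and $H'=v'+e^\perp$ with probability $\frac12$, and its law has support $H\cup H'$. Since $Y\in e^\perp$, the variable $U$ lies on the same hyperplane as $X$. Also $\EE U=(v+v')/2$.

In case (a), $v$ and $v'$ are the unique minimizers of $\vt$ on $H$ and $H'$, and $\EE\vt(U)\le\frac12(\vt(v)+\vt(v'))$. So $U=v$ on $\{X\in H\}$ and $U=v'$ on $\{X\in H'\}$.

In case (b), $|U|\le r$, which forces $U=v$ on $\{X\in H\}$. Then $\EE[U|X\in H']=v'$. As $v'$ is an extreme point of the ball, again $U=v'$ on $\{X\in H'\}$.

In both cases $(H\times\{v\})\cup(H'\times\{v'\})$ is $\Delta$-separated, and the distance between $H$ and $H'$ is $\ip e{v-v'}$.
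\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:classical}]
(i) First let $\vt$ be strictly convex and let $\pi$ be optimal for $\OT_\vt$. By Proposition \ref{prop:equal}, $\pi$ is optimal for $\BT_\vt$ and there is equality in Jensen's inequality. So $\pi$ is induced by its barycentre map. Averaging two optimizers of $\BT_\vt$ shows that they have the same barycentre map. Hence $\pi$ is unique, and it obeys $\delta_\vt$ by Theorem \ref{thm:main}.

For general $\vt\geq0$, the optimizers for $\vt_\eps$ are induced by maps and obey $\delta_{\vt_\eps}\ge\delta_\vt$. Their $\vt$-cost is at most $\OT_\vt+O(\eps)$, because second moments are finite. A limit from Lemma \ref{lem:limit} satisfies $X-Y=U=u(X)$ and is optimal.

(ii) Let $\Delta$ be lsc and obeyed by the optimizers of all Caffarelli pairs with finite cost. Let $v\ne v'$, $\xi\in\partial\vt(v)$ and $\xi'\in\partial\vt(v')$. Subtract from $\vt$ its supporting affine function at $v'$ with slope $\xi'$, and apply Lemma \ref{lem:sheets} (a) with $e=(\xi-\xi')/|\xi-\xi'|$. This gives $\Delta\le\delta^\circ_\vt$ off the diagonal, and then $\Delta\le\delta_\vt$ by lower semicontinuity.
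\end{proof}

\section{Transport in $L^\infty$}

Define $\Delta_\infty(0,0)=0$ and, otherwise,
\[
\Delta_\infty(v,v')=\frac{|v-v'|^2}{2\max\{|v|,|v'|\}}.
\]
This function is continuous, and it is positive off the diagonal.

\begin{theorem}\label{thm:infty}
\leavevmode
\begin{enumerate}[\upshape(i)]
\item (H\"older estimate) Let $\mu,\nu\in\cP_1(\R^d)$ and suppose that $r=\inf_\pi\|u\|_{L^\infty(\mu)}<\infty$. Then the infimum is attained by a plan which obeys $\Delta_\infty$. In particular $|u(x)-u(x')|^2\le2r|x-x'|$.
\item (convergence) Let $(\mu,\nu)$ be a Caffarelli pair such that $\mu$ has finite moments of all orders. For $p\geq2$, the $\W_p$-optimal map $T_p$ is continuous on $\R^d$, and $T_p$ converges locally uniformly as $p\to\infty$. The limit $T_\infty$ pushes $\mu$ to $\nu$, is optimal for $\W_\infty(\mu,\nu)$ and obeys $\Delta_\infty$.
\item (sharpness) Let $r>0$ and let $\Delta$ be lsc. Suppose that every Caffarelli pair with $\W_\infty(\mu,\nu)\le r$ has a plan which obeys $\Delta$ and satisfies $|u|\le r$. Then $\Delta(v,v')\le|v-v'|^2/(2r)$ whenever $|v|=|v'|=r$.
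\end{enumerate}
\end{theorem}

For $d\ge2$, the distance $|v-v'|$ in (iii) takes every value in $(0,2r]$. So the modulus $\sqrt{2r|x-x'|}$ cannot be improved at any small scale, for either the barycentric or the classical problem.

\subsection{An estimate uniform in $p$}

\begin{lemma}\label{lem:uniform}
If $\vt=|\cdot|^p$ with $p\ge2$, then $\delta_\vt\ge\Delta_\infty$.
\end{lemma}

\begin{proof}
Put $\lambda=|v|^{p-2}$, $\lambda'=|v'|^{p-2}$ and $w=\lambda v-\lambda'v'$. Then
\[
\ip w{v-v'}=\frac{\lambda+\lambda'}2|v-v'|^2+\frac{\lambda-\lambda'}2\big(|v|^2-|v'|^2\big)\ge\frac{\lambda+\lambda'}2|v-v'|^2,
\]
while $|w|\le(\lambda+\lambda')\max\{|v|,|v'|\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:infty} (i) and (iii)]
By Theorem \ref{thm:main} and Lemma \ref{lem:uniform}, for each $p\ge2$ there is an optimizer for the cost $|\cdot|^p$ which obeys $\Delta_\infty$. Its displacement has $L^q(\mu)$-norm at most $r$ for all $q\le p$. Apply Lemma \ref{lem:limit} as $p\to\infty$. The limiting plan obeys $\Delta_\infty$ and satisfies $\|u\|_{L^q(\mu)}\le r$ for all $q$. This proves (i).

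For (iii), let $v\ne v'$ and apply Lemma \ref{lem:sheets} (b) with $e=v/r$. Here $\W_\infty(\mu_\tau,\nu_\tau)\le r$ and $\ip e{v-v'}=|v-v'|^2/(2r)$. The case $v=v'$ follows by taking $\mu$ to be a translate of a Gaussian $\nu$ by $v$.
\end{proof}

\subsection{Uniqueness of the limit}
We say that a Borel map $T$ has property \eqref{eq:M} if there is a set of full $\mu$-measure such that, for all points $x_1,\dots,x_N$ in it and all doubly stochastic $N\times N$ matrices $P$,
\begin{equation}\label{eq:M}\tag{{\sf M}}
\max_i|x_i-T(x_i)|\le\max_i\Big|x_i-\sum_jP_{ij}T(x_j)\Big|.
\end{equation}
If only permutation matrices are allowed, this is $\infty$-cyclical monotonicity. The barycentric version is strong enough to give uniqueness without any assumption on $\mu$.

\begin{proposition}\label{prop:unique}
If $T$ and $\tilde T$ have property \eqref{eq:M} and $T_\#\mu=\tilde T_\#\mu$, then $T=\tilde T$ $\mu$-a.s.
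\end{proposition}

\begin{proof}
Apply \eqref{eq:M} to two points $x,x'$, with off-diagonal entries $t\downarrow0$. This gives
\begin{equation}\label{eq:P}
|x-T(x)|>|x'-T(x')|\quad\Longrightarrow\quad\ip{x-T(x)}{T(x)-T(x')}\ge0,
\end{equation}
and likewise for $\tilde T$.

Suppose that $\{T\ne\tilde T\}$ has positive measure. Conditioning $\mu$ on this set preserves the equality of the push-forwards, so we may assume that $T\ne\tilde T$ a.s. By symmetry, we may also assume that $|x-\tilde T(x)|\le|x-T(x)|$ on a set of positive measure.

Let $(\kappa_y)_y$ be the disintegration of $\mu$ with respect to $T$. Consider the Markov chain with $X_0\sim\mu$ and transition kernel $x\mapsto\kappa_{\tilde T(x)}$. It is stationary, and a.s.
\[
Y_{n+1}:=T(X_{n+1})=\tilde T(X_n)\ne T(X_n)=:Y_n .
\]
Put $a_n=|X_n-Y_{n+1}|$ and $b_n=|X_n-Y_n|$. We claim that a.s.
\begin{equation}\label{eq:step}
a_n\le b_n\quad\Longrightarrow\quad b_n\le b_{n+1}\ \text{ and }\ a_{n+1}\le b_{n+1}.
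\end{equation}
Indeed, $a_n\le b_n$ and $Y_{n+1}\ne Y_n$ imply $\ip{X_n-Y_n}{Y_n-Y_{n+1}}<0$. So $b_n\le b_{n+1}$ by \eqref{eq:P} for $T$. If we had $a_{n+1}>b_{n+1}$, then also $a_{n+1}>a_n$, and \eqref{eq:P} for $\tilde T$ would give $\ip{X_{n+1}-Y_{n+2}}{Y_{n+2}-Y_{n+1}}\ge0$. This implies $b_{n+1}\ge a_{n+1}$, a contradiction.

By Poincar\'e's recurrence theorem, $(X_0,Y_0)$ is a.s.\ a cluster point of the sequence $(X_n,Y_n)_n$. Fix a typical realization with $a_0\le b_0$. By \eqref{eq:step}, $a_n\le b_n$ for all $n$, and $(b_n)_n$ is non-decreasing. Since $b_0$ is a cluster point of this sequence, $b_n=b_0$ for all $n$. Strict convexity of the Euclidean ball now yields
\[
\big|X_n-\tfrac12(Y_n+Y_{n+1})\big|<b_0\qquad\text{for all }n\ge0.
\]
Choose $N\ge2$ with $(X_N,Y_N)$ so close to $(X_0,Y_0)$ that the inequality for $n=0$ gives $|X_N-\frac12(Y_N+Y_1)|<b_0$. Then \eqref{eq:M} fails for the points $X_1,\dots,X_N$ and the average of the identity matrix and the cyclic shift.
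\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:infty} (ii)]
By Theorem \ref{thm:classical} and Lemma \ref{lem:uniform}, $u_p=\mathrm{id}-T_p$ satisfies $\Delta_\infty(u_p(x),u_p(x'))\le|x-x'|$ on a set of full measure, which is dense in $\R^d$. Using $|u_p(x)|\le|u_p(x')|+|u_p(x)-u_p(x')|$, we obtain
\[
|u_p(x)-u_p(x')|\le2|x-x'|+\sqrt{2|u_p(x')|\,|x-x'|}.
\]
So $u_p$ extends continuously to $\R^d$. Choose a centred ball, of radius $R$, which has mass greater than $\frac12$ under both $\mu$ and $\nu$. For each $p$ it contains a point at which $|u_p|\le2R$. Hence $(T_p)_{p\ge2}$ is locally bounded and locally equicontinuous.

Every cluster point $T$ as $p\to\infty$ pushes $\mu$ to $\nu$ and obeys $\Delta_\infty$. It is $\W_\infty$-optimal by Fatou's lemma, since $\|u_p\|_{L^q(\mu)}\le\W_p(\mu,\nu)\le\W_\infty(\mu,\nu)$ for $q\le p$. By Proposition \ref{prop:unique}, it remains to verify that $T$ has property \eqref{eq:M}.

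We use dual attainment and complementary slackness from \cite[Theorem 3.1]{BPRS}. If $\vt(x-y)\le a(x)+b(y)$ with $a\in L^1(\mu)$ and $b\in L^1(\nu)$, these provide an lsc convex $\psi\in L^1(\nu)$ such that every optimizer of $\BT_\vt(\mu,\nu)$ satisfies
\[
\vt\Box\psi(x)=\vt(x-\mean(\pi_x))+\pi_x(\psi)\quad\mu\text{-a.s.}
\]
Take $\vt=|\cdot|^p$. By Proposition \ref{prop:equal}, the plan induced by $T_p$ is such an optimizer. So $T_p(x)$ minimizes $y\mapsto|x-y|^p+\psi(y)$ for a.e.\ $x$. Let $x_1,\dots,x_N$ be such points and let $P$ be doubly stochastic. Compare $T_p(x_i)$ with $\sum_jP_{ij}T_p(x_j)$, use the convexity of $\psi$ and sum over $i$. The terms involving $\psi$ cancel, and
\[
\sum_i|x_i-T_p(x_i)|^p\le\sum_i\Big|x_i-\sum_jP_{ij}T_p(x_j)\Big|^p .
\]
By continuity this holds for all points of $\R^d$. Taking $p$-th roots and passing to the limit gives \eqref{eq:M}.
\end{proof}

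\begin{remark}
The proof identifies $T_\infty$ as the only map from $\mu$ to $\nu$ with property \eqref{eq:M}. We do not claim uniqueness among all $\infty$-cyclically monotone plans. Nor do we claim that the barycentric optimizers converge as $p\to\infty$ for general marginals, where the push-forwards of different cluster points are not known to agree.\hfill$\diamond$
\end{remark}

\appendix
\section{An auxiliary result from convex analysis}

The following is a version, with the exact constant, of a known description of $\delta$-monotone gradients \cite{KM,Ko}.

\begin{lemma}\label{lem:angle}
Let $d\geq2$, $K\ge1$ and $L=(K+1)/(2\sqrt K)$. A convex function $\vt:\R^d\to\R$ satisfies \eqref{eq:angle} if and only if $\partial_{ee}\vt\le K\partial_{ff}\vt$ in the sense of distributions for all unit vectors $e,f$.
\end{lemma}

\begin{proof}
For $h\in\R^d$, the set $\mathcal C_h=\{w:|w||h|\le L\ip wh\}$ is a closed convex cone. Condition \eqref{eq:angle} says that $\xi-\xi'\in\mathcal C_{v-v'}$.

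Let $A$ be positive semidefinite, with extreme eigenvalues $m\le M$ and corresponding orthonormal eigenvectors $e_m,e_M$. From $(M-A)(A-m)\ge0$ we get Kantorovich's inequality
\[
2\sqrt{mM}\,|Ah||h|\le|Ah|^2+mM|h|^2\le(M+m)\ip{Ah}h,
\]
with equality for $h=\sqrt M\,e_m+\sqrt m\,e_M$. If $m=0<M$, the ratio $|Ah||h|/\ip{Ah}h$ is unbounded. Therefore $Ah\in\mathcal C_h$ for all $h$ if and only if $M\le Km$. For smooth $\vt$, the lemma follows by differentiating and integrating $\nabla\vt$ along segments.

Both conditions pass from $\vt$ to its mollifications, because $\mathcal C_h$ is a closed convex cone. The distributional inequality clearly passes back to $\vt$. Condition \eqref{eq:angle} passes back at pairs of points where $\vt$ is differentiable, since the mollified gradients converge there. It then extends to all subgradients, because $\partial\vt(v)$ is the convex hull of the limits of gradients at points tending to $v$ \cite[Theorem 25.6]{Ro}.
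\end{proof}

\begin{thebibliography}{99}

\bibitem{ACJ} A.~Alfonsi, J.~Corbetta, and B.~Jourdain. Sampling of probability measures in the convex order by Wasserstein projection. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 56:1706--1729, 2020.

\bibitem{AJ} A.~Alfonsi and B.~Jourdain. Wasserstein projections in the convex order: regularity and characterization in the quadratic Gaussian case. \emph{Electron. J. Probab.}, 31:Paper 64, 2026.

\bibitem{BBP19} J.~Backhoff-Veraguas, M.~Beiglb\"ock, and G.~Pammer. Existence, duality, and cyclical monotonicity for weak transport costs. \emph{Calc. Var. Partial Differential Equations}, 58:Paper 203, 2019.

\bibitem{BBP20} J.~Backhoff-Veraguas, M.~Beiglb\"ock, and G.~Pammer. Weak monotone rearrangement on the line. \emph{Electron. Commun. Probab.}, 25:Paper 18, 2020.

\bibitem{Be} M.~Beiglb\"ock. Cyclical monotonicity and the ergodic theorem. \emph{Ergodic Theory Dynam. Systems}, 35:710--713, 2015.

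\bibitem{BPRS} M.~Beiglb\"ock, G.~Pammer, L.~Riess, and S.~Schrott. The fundamental theorem of weak optimal transport. arXiv:2501.16316, 2025.

\bibitem{Bj} B.~O. Bj\"ornest{\aa}l. Local Lipschitz continuity of the metric projection operator. In \emph{Approximation Theory}, Banach Center Publ. 4, pages 43--53, 1979.

\bibitem{Ca} L.~A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.}, 214:547--563, 2000.

\bibitem{CDJ} T.~Champion, L.~De~Pascale, and P.~Juutinen. The $\infty$-Wasserstein distance: local solutions and existence of optimal transport maps. \emph{SIAM J. Math. Anal.}, 40:1--20, 2008.

\bibitem{CP} S.~Chewi and A.-A. Pooladian. An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. \emph{C. R. Math. Acad. Sci. Paris}, 361:1471--1482, 2023.

\bibitem{DP} L.~De~Pascale and P.~Pegon. The quasi-convex Rockafellar theorem. arXiv:2610.20542, 2026.

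\bibitem{FGP} M.~Fathi, N.~Gozlan, and M.~Prod'homme. A proof of the Caffarelli contraction theorem via entropic regularization. \emph{Calc. Var. Partial Differential Equations}, 59:Paper 96, 2020.

\bibitem{GM} W.~Gangbo and R.~J. McCann. The geometry of optimal transportation. \emph{Acta Math.}, 177:113--161, 1996.

\bibitem{Go} N.~Gozlan. Presenting a proof of Caffarelli's contraction theorem via convex-order projections. arXiv:2612.13123, 2026.

\bibitem{GJ} N.~Gozlan and N.~Juillet. On a mixture of Brenier and Strassen theorems. \emph{Proc. Lond. Math. Soc.}, 120:434--463, 2020.

\bibitem{GRSST} N.~Gozlan, C.~Roberto, P.-M. Samson, Y.~Shu, and P.~Tetali. Characterization of a class of weak transport-entropy inequalities on the line. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 54:1667--1693, 2018.

\bibitem{GRST} N.~Gozlan, C.~Roberto, P.-M. Samson, and P.~Tetali. Kantorovich duality for general transport costs and applications. \emph{J. Funct. Anal.}, 273:3327--3405, 2017.

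\bibitem{GS} N.~Gozlan and M.~Sylvestre. Global regularity estimates for optimal transport via entropic regularisation. arXiv:2501.11382, 2025.

\bibitem{JMP} B.~Jourdain, W.~Margheriti, and G.~Pammer. Lipschitz continuity of the Wasserstein projections in the convex order on the line. arXiv:2208.10635, 2022.

\bibitem{Ko} L.~V. Kovalev. Quasiconformal geometry of monotone mappings. \emph{J. Lond. Math. Soc.}, 75:391--408, 2007.

\bibitem{KM} L.~V. Kovalev and D.~Maldonado. Mappings with convex potentials and the quasiconformal Jacobian problem. \emph{Illinois J. Math.}, 49:1039--1060, 2005.

\bibitem{Lo} G.~Loeper. On the regularity of solutions of optimal transportation problems. \emph{Acta Math.}, 202:241--283, 2009.

\bibitem{MTW} X.-N. Ma, N.~S. Trudinger, and X.-J. Wang. Regularity of potential functions of the optimal transportation problem. \emph{Arch. Ration. Mech. Anal.}, 177:151--183, 2005.

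\bibitem{Pr} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34:335--343, 1973.

\bibitem{Ro} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{Ru} Y.~Ruan. Central limit theorem for Wasserstein projection: the case of convex order. arXiv:2608.29565, 2026.

\end{thebibliography}

\end{document}
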